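# Stochastic Online Scheduling with AND/OR Precedence Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-preemptive scheduling of $n$ jobs with independent random processing times on $m$ identical machines, minimizing the expected total weighted completion time. Jobs are subject to AND/OR precedence constraints, and the scheduler sees a job only once it may be started. For ordinary precedence constraints, an $n$-approximation is known for all distributions. We show that on parallel machines a single OR-constraint rules out every guarantee that is independent of the variances, and we determine the dependence.

Let $D-1$ bound the squared coefficients of variation. For fixed $m\ge2$ and sufficiently large $n$, the best guarantee of an online policy that knows $n$ and $D$ is
$$\Theta\big(nD^{m-1}\big)\ \text{ if } D\le n,\qquad\qquad \Theta\Big(n^m\,(D/n)^{(m-1)^m/m^{m-1}}\Big)\ \text{ if } D\ge n .$$
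The upper bounds are deterministic, and the lower bounds hold for randomized policies. For equal weights, the best guarantee is $\Theta(\sqrt{nD^{m-1}})$ if $D\le n^{1/(m+1)}$. For equal weights without a variance bound, it lies between $\Omega(n^{1-1/(m+1)})$ and $O(n^{1-1/(2m+1)}\log n)$.

## 1 Introduction

An OR-constraint allows a job to start as soon as one of several predecessors has completed. If processing times are deterministic, nothing is gained by pursuing more than the fastest alternative. If they are random, a scheduler with several machines can let the alternatives *race*, and the expected minimum of their processing times may be far below each of their expectations. Without preemption, however, the losers of a race keep their machines.

We ask how well this risk can be managed online, when the scheduler does not know which jobs are alternatives of each other. We use the model of Megow and Vredeveld [11], in which jobs are revealed by the completion of their predecessors. For ordinary precedence constraints, they obtain an $n$-approximation that looks only at expected processing times and uses only one machine. We determine what the remaining machines are worth once races are possible.

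### 1.1 Problem definition

There is a set $\mathcal J$ of at most $n$ jobs. Job $j$ has a weight $w_j\ge0$, a random processing time $P_j\ge 0$ with finite mean, and a family of *waiting conditions* $X\subseteq\mathcal J\setminus\{j\}$. It is *available* from the moment each of its waiting conditions contains a completed job until its own completion. In particular, running jobs are available. Ordinary precedence constraints are waiting conditions of size one. We assume that a feasible schedule exists.

An available job can be started on an idle machine, and it then occupies this machine until it completes. Jobs of length zero also need an idle machine. Processing times are independent. Except in Theorem 13, we assume $\mathrm{Var}[P_j]\le\Delta\,\mathbb E[P_j]^2$. We write
$$D=1+\Delta,\qquad\text{so that}\qquad \mathbb E[P_j^2]\le D\,\mathbb E[P_j]^2 .$$

All policies are non-anticipatory, and the objective is $\mathbb E[\sum_j w_jC_j]$, where $C_j$ is the completion time of $j$. An *offline* policy knows the instance, but not the realizations. An *online* policy knows $m$, $n$ and $D$. It learns of a job, with its weight and distribution, when the job becomes available. It has *performance guarantee* $\rho$ if its value is always at most $\rho$ times the optimal offline value $\mathrm{OPT}$ on $m$ machines.

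We let the online policy use $\ell$ machines. The standard case is $\ell=m$. Constants in asymptotic notation depend on $m$ only.

### 1.2 Previous work

AND/OR constraints were studied by Gillies and Liu [3] and by Möhring, Skutella, and Stork [13]; see [6] for more recent work on min-sum objectives. For deterministic jobs on one machine, Erlebach, Kääb, and Möhring [2] showed that always running a shortest available job is an $n$-approximation, and a $2\sqrt n$-approximation for equal weights. Their analysis assigns a *threshold* to each job. Megow and Vredeveld extended it to the policy 1-SEPT, which uses one machine and always starts an available job of least expected processing time.

**Theorem 1** (Megow and Vredeveld [11]). *For ordinary precedence constraints, 1-SEPT has guarantee $n$ on any number of machines. For equal weights, it has guarantee $O(\sqrt n+\Delta)$.*

They also prove lower bounds of $\Omega(n)$ and $\Omega(\sqrt n)$, and they remark that their results carry over to AND/OR constraints. For stochastic jobs on parallel machines, this remark needs correction; see Example 1. Lassota et al. [10] study the same online model with preemption and predictions.

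Offline, stochastic scheduling with ordinary precedence constraints admits guarantees that depend only on $\Delta$ [16]. A stochastic problem with OR-constraints and a makespan-type objective is PSPACE-hard; see [15] and the discussion in [14]. Racing underlies algorithm portfolios [7], and choosing random variables with a small expected minimum is studied in [4]. We are not aware of an earlier valid analysis of the online problem considered here.

Two of our ingredients are familiar. Separating a random size into a typical and an exceptional part is used, for example, in [9, 8]. Mixing deterministic jobs with jobs that are rarely very long gives the lower bounds of Eberle et al. [1] for index policies.

### 1.3 Our results

For $m\ge2$ and $\ell\ge1$, define
$$c=(m-1)\Big(1-\frac1m\Big)^{\ell-1},\qquad \Psi=n\cdot\min\{n,D\}^{m-1}\cdot\max\{1,D/n\}^{c}. \tag{1}$$
For arbitrary weights and $n\ge32m\ell^2$, we show that the best guarantee is $\Psi$, up to a factor that is polynomial in $\ell$ for fixed $m$. For $\ell=m$, this is tight in both $n$ and $D$. Table 1 lists the bounds for that case.

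| | lower bound | upper bound | ordinary constraints [11] |
|---|---|---|---|
| arbitrary $w_j$, $D\le n$ | $\Omega(nD^{m-1})$ | $O(nD^{m-1})$ | $n$ |
| arbitrary $w_j$, $D\ge n$ | $\Omega(n^m(D/n)^{c})$ | $O(n^m(D/n)^{c})$ | $n$ |
| $w_j=1$, $D\le n^{1/(m+1)}$ | $\Omega(\sqrt{nD^{m-1}})$ | $O(\sqrt{nD^{m-1}})$ | $O(\sqrt n)$ |
| $w_j=1$, no variance bound | $\Omega(n^{1-1/(m+1)})$ | $O(n^{1-1/(2m+1)}\log n)$ | $n$ |

*Table 1: Non-preemptive online guarantees for fixed $\ell=m\ge2$ and large $n$. Here $c=(m-1)^m/m^{m-1}$. The last column gives the upper bounds of Theorem 1.*

As long as $D\le n$, the policy 1-SEPT is optimal up to a constant factor, although it leaves $m-1$ machines idle. Beyond that point, each machine added to the online policy multiplies the exponent of $D/n$ by exactly $1-1/m$. For $\ell=m=2,3,4$, the exponent is $1/2$, $8/9$ and $81/64$, and it grows like $m/e$. On two machines, for example, the best guarantee is $\Theta(\min\{nD,\ n^{3/2}\sqrt D\})$.

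The policy that attains these exponents ranks jobs by $\ell$ different trimmed means and combines the rankings by a bipartite matching. The lower bound uses one OR-constraint and one job of positive weight. The last row of the table is the only one in which a gap remains.

## 2 Scheduling jobs with arbitrary weights

We assume $m\ge2$ from now on. The following example shows why expected processing times no longer bound the optimum from below.

**Example 1.** Jobs 1 and 2 have weight 0. Each has length 1 with probability $q$ and length 0 otherwise. Job 3 has weight 1, length 0, and the waiting condition $\{1,2\}$. The value of 1-SEPT is $q$. Starting jobs 1 and 2 together gives the value $q^2$. The ratio $1/q$ is unbounded although $n=3$.

Let $G_k(t)=\Pr[P_k>t]$. For $0<\theta<1$, the *trimmed mean* of job $k$ is
$$\mu_k(\theta)=\int_0^\infty (G_k(t)-\theta)^+\,dt .$$
It disregards the worst $\theta$-fraction of the outcomes. More precisely, generate $P_k$ from a uniform variable $U_k\in(0,1)$ so that $P_k>t$ if and only if $U_k<G_k(t)$. Then
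$$\mu_k(\theta)=\mathbb E\big[P_k\,\mathbf 1[U_k\ge\theta]\big]. \tag{2}$$
For a set $R$ of jobs, let $P_R=\min_{k\in R}P_k$, with $P_\emptyset=\infty$.

**Lemma 2.** *Let $0<\theta<1$ and $t>0$.*

*(i) $\mathbb E[\min\{t,P_k\}]\le\mu_k(\theta)+\theta t$.*

*(ii) If $H\subseteq R$ and $\mu_k(\theta)>\theta t$ for all $k\in R\setminus H$, then $\mathbb E[\min\{t,P_R\}]\ge\theta^{|R\setminus H|}\,\mathbb E[\min\{t,P_H\}]$.*

*(iii) $\mathbb E[P_k]\le2\mu_k(1/(4D))$.*

*Proof.* For (i), integrate $G_k\le(G_k-\theta)^++\theta$ over $[0,t]$.

For (ii), let $k\in R\setminus H$. The average of $G_k$ over $[0,t]$ is at least $\theta$. This is clear if $G_k(t)\ge\theta$. Otherwise $(G_k-\theta)^+$ vanishes beyond $t$, so $\int_0^tG_k\ge\mu_k(\theta)>\theta t$. By Chebyshev's integral inequality, the average of a product of non-negative, non-increasing functions is at least the product of their averages. Apply this to $\prod_{k\in H}G_k$ and the functions $G_k$ with $k\in R\setminus H$.

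For (iii), we may assume $\mathbb E[P_k]>0$. Put $\theta=1/(4D)$ and $a=D\,\mathbb E[P_k]$. Since $(p-a)^+\le p^2/(4a)$,
$$\mathbb E[P_k]-\mu_k(\theta)=\int_0^\infty\min\{G_k,\theta\}\le\theta a+\frac{\mathbb E[P_k^2]}{4a}\le\frac{\mathbb E[P_k]}2 .\qquad\square$$

The next lemma shows that an adaptive policy cannot beat the best race of $m$ jobs.

**Lemma 3.** *Let $\Pi$ be a policy on $m$ machines and let $A\subseteq\mathcal J$. Fix the random choices of $\Pi$ and the processing times outside $A$. These data determine a set $R\subseteq A$ with $|R|\le m$ such that $\Pi$ completes no job of $A$ before time $P_R$.*

*Proof.* Consider the fictitious run in which no job of $A$ ever completes. Let $R$ be the set of jobs of $A$ that it starts. Each of them keeps its machine, so $|R|\le m$. The true run agrees with the fictitious one until a job of $A$ completes, and this job belongs to $R$. $\square$

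Let $F\subseteq\mathcal J\setminus\{j\}$. We call the set of jobs outside $F$ whose waiting conditions all meet $F$ a *cut for $j$*. In any schedule, the first job to complete outside $F$ belongs to this cut. So some job of the cut completes no later than $j$. As long as $j$ is unfinished, the currently available jobs form a cut for $j$.

The following lemma replaces the threshold lemmas of [2, 11].

**Lemma 4** (Trimmed thresholds). *Suppose that some policy on $m$ machines completes $j$ in expected time at most $x<\infty$. Every cut for $j$ contains a set $R$ with $1\le|R|\le m$ and $\mathbb E[P_R]\le x$. For each $\theta\in(0,1)$, some $k\in R$ satisfies*
$$\mu_k(\theta)\le x/\theta^{m-1}.$$

*Proof.* Apply Lemma 3 to the cut and average over the fixed data. This gives $R$. The sets $\{t\ge0:G_k(t)>\theta\}$ are initial intervals, so they are nested. Choose $k\in R$ with the smallest one. Then $\prod_{i\in R}G_i\ge\theta^{m-1}(G_k-\theta)^+$ everywhere. Integration proves the claim. $\square$

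**Theorem 5.** *1-SEPT has guarantee $2n(4D)^{m-1}$ for AND/OR constraints.*

*Proof.* Let $x_j$ be the expected completion time of $j$ under an offline policy. By Lemmas 4 and 2(iii), every job that 1-SEPT starts, up to and including $j$, lies in
$$S_j=\{k:\mathbb E[P_k]\le\xi_j\},\qquad \xi_j=2(4D)^{m-1}x_j . \tag{3}$$
Hence $\mathbb E[C_j]\le\sum_{k\in S_j}\mathbb E[P_k]\le n\xi_j$. $\square$

We now define a policy for large $D$. Let $N=12\ell^2n$ and assume $N\le4D$. For $r=1,\dots,\ell$, put
$$\varphi_r=\Big(\frac N{4D}\Big)^{(1-1/m)^{\ell-r}},\qquad \theta_r=\frac{\varphi_r}N,\qquad \Phi_r=\varphi_1\cdots\varphi_{r-1}.$$
Then $1/N\ge\theta_1\ge\dots\ge\theta_\ell=1/(4D)$ and $\varphi_{r+1}^{m-1}=\varphi_r^m$.

**Policy TRIM.** There are $\ell$ *slots*. At time $t$, an available job $k$ receives a *permit* for slot $r$ if

(a) it minimizes $\mu_k(\theta_r)$ among all available jobs, including the running ones, or

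(b) $r<\ell$ and $\mu_k(\theta_r)\le\theta_rT$ for some $T\le t$ that is an integer power of two.

Permits are never withdrawn. A waiting available job is started whenever it and all running jobs can be matched to distinct slots for which they hold permits. Jobs are considered one at a time, with ties broken by a fixed rule.

At most $\ell$ jobs run at any time. The slots are only bookkeeping: the matching may change, but every job stays on its machine.

The idea is as follows. Slot $r$ alone would complete $j$ in time about $nx_j/\theta_r^{m-1}$, unless one of its jobs has an outcome that the trimmed mean disregards. This happens with probability about $n\theta_r$, and then the more cautious slot $r+1$ takes over. The levels $\theta_r$ make all slots contribute equally to $\mathbb E[C_j]$.

The difficulty is that a slot may be unused because all its permit holders are running in other slots. The matching deals with this case. Below, we ignore the finitely many moments at which a job starts, completes or receives a permit.

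**Lemma 6.** *Let $r\le\ell$. At any time at which some job is available, one of the following holds.*

*(I) Slots $1,\dots,r$ can be matched to distinct running permit holders.*

*(II$_i$) For some $i<r$, all available jobs with a permit for slot $i$ are running. Moreover, slots $1,\dots,i-1$ can be matched to distinct running permit holders, none of which has a permit for slot $i$.*

*Proof.* Match all running jobs so that as many of the slots $1,\dots,r$ as possible are covered. If all of them are covered, (I) holds.

Otherwise, start at the uncovered slots among $1,\dots,r$. Follow alternating paths, which lead from a slot to an available permit holder and from there to the slot matched to it. Let $S$ be the set of slots reached, including the starting ones. Every job reached is running, because an augmenting path would have allowed TRIM to start it. Also $S\subseteq\{1,\dots,r\}$, because otherwise switching along a path would cover one more of these slots.

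By rule (a), every slot has an available permit holder. So $S$ contains a covered slot as well as an uncovered one, and $i=\min S<r$. All available permit holders of slot $i$ are running and are matched into $S$. Slots $1,\dots,i-1$ lie outside $S$, so they are covered by other jobs. $\square$

For $T>0$, let
$$\mathcal J_r(T)=\{k:\mu_k(\theta_r)\le\theta_rT\}.$$
These sets decrease as $r$ grows. Put $\delta=1/(6\ell^2)$. The next lemma shows that the probabilities of keeping several slots busy multiply.

**Lemma 7.** *Fix $K\subseteq\mathcal J$, $T>0$ and $i\le\ell$. There is an event $\mathcal E_i(K,T)$ of probability at most $\Phi_i$ that depends only on the processing times in $K$ and has the following property. It occurs whenever there is a set of times of measure at least $\delta T$ at each of which distinct jobs $k_h\in K\cap\mathcal J_h(T)$, $h=1,\dots,i-1$, are running. The jobs may vary with time.*

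*Proof.* Put $X_k=\min\{1,P_k/(\delta T)\}$. Let $\mathcal E_i(K,T)$ be the event that
$$\sum_{k\in K\cap\mathcal J_h(T)}X_k\ge i-h\qquad\text{for all }h<i. \tag{4}$$
Given a set of times as in the statement, shrink it to measure exactly $\delta T$. At each of these times, at least $i-h$ jobs of $K\cap\mathcal J_h(T)$ are running. Job $k$ runs during at most an $X_k$-fraction of them. So (4) holds.

Let $Y$ be the sum of $X_{k_1}\cdots X_{k_{i-1}}$ over all tuples of distinct jobs $k_h\in K\cap\mathcal J_h(T)$. Then (4) implies $Y\ge1$. Indeed, once $k_{i-1},\dots,k_{h+1}$ are chosen, the values $X_k$ of the remaining candidates for $k_h$ sum to at least 1.

By Lemma 2(i), $\mathbb E[X_k]\le2\theta_h/\delta$ for $k\in\mathcal J_h(T)$. Independence gives $\mathbb E[Y]\le\prod_{h<i}(2n\theta_h/\delta)=\Phi_i$. Markov's inequality completes the proof. $\square$

**Theorem 8.** *If $N=12\ell^2n\le4D$, then TRIM on $\ell$ machines has guarantee $29\ell^2N^m(4D/N)^c$.*

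*Proof.* Fix a job $j$, and let $x>0$ bound its expected completion time under an offline policy on $m$ machines. Put $B_r=Nx/\theta_r^{m-1}$ for $r\le\ell$, and $B_{\ell+1}=\infty$. The choice of the levels gives
$$B_{r+1}=\frac{B_r}{\varphi_r}=\frac x{\theta_r^m}\ \ (r<\ell),\qquad \Phi_rB_r=B_1=N^m\Big(\frac{4D}N\Big)^cx\ \ (r\le \ell). \tag{5}$$
It suffices to show $\mathbb E[C_j]\le29\ell^2B_1$. From now on, $T$ ranges over the integer powers of two with $T\ge B_1$. We have
$$\mathbb E[C_j]\le4B_1+2\sum_TT\Pr[C_j>2T]. \tag{6}$$

Fix $T$ and let $r$ satisfy $B_r\le T<B_{r+1}$. Suppose that $C_j>2T$. By Lemma 4, every permit for a slot $h$ issued under rule (a) before time $2T$ goes to a job of
$$K_h=\{k:\mu_k(\theta_h)\le x/\theta_h^{m-1}\}.$$
By (5), we have $K_h\subseteq\mathcal J_h(T)$ for $h<r$, and $\mathcal J_r(T)\subseteq K_r$ if $r<\ell$. Therefore, throughout $[T,2T)$:

- for $h<r$, an available job has a permit for slot $h$ if and only if it lies in $\mathcal J_h(T)$;
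- every job with a permit for slot $r$ lies in $K_r$.

Lemma 6 has at most $\ell$ cases. So one of them holds on a subset of $[T,2T)$ of measure at least $T/\ell$. We bound the contribution of each case to the sum in (6).

*Case (I).* For the analysis only, color each job red with probability $1/\ell$, independently of everything else. For every time of type (I), fix a matching as in Lemma 6. Call the time *good* if the job in slot $r$ is red and the jobs in slots $1,\dots,r-1$ are not.

Given the schedule, each such time is good with probability at least $\frac1\ell(1-\frac1\ell)^{\ell-1}\ge\frac1{3\ell}$. Hence, with probability at least $\frac1{6\ell}$, at least a $\frac1{6\ell}$-fraction of these times are good. The good times then have measure at least $\delta T$. In that event, $\mathcal E_r(K,T)$ occurs for the set $K$ of non-red jobs, and the red jobs of $K_r$ have total length at least $\delta T$.

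Given the coloring, these two events are independent. With $W_r=\sum_{k\in K_r}P_k$, the probability of Case (I) is therefore at most
$$6\ell\,\Phi_r\Pr[W_r\ge\delta T].$$

For $k\in K_r$, we have $\mathbb E[\min\{P_k,B_{r+1}\}]\le2x/\theta_r^{m-1}$. This follows from Lemma 2(i) and (5) if $r<\ell$, and from Lemma 2(iii) if $r=\ell$. Summing a geometric series gives
$$\sum_{T<B_{r+1}}T\Pr[W_r\ge\delta T]\le2\,\mathbb E\big[\min\{W_r/\delta,B_{r+1}\}\big]\le\frac2\delta\cdot\frac{2nx}{\theta_r^{m-1}}=2B_r .$$
So Case (I) contributes at most $\sum_r12\ell\,\Phi_rB_r=12\ell^2B_1$.

*Case (II$_i$).* The jobs matched to slots $1,\dots,i-1$ lie outside $\mathcal J_i(T)$. Hence $\mathcal E_i(\mathcal J\setminus\mathcal J_i(T),T)$ occurs. We derive a second event that depends only on the jobs inside $\mathcal J_i(T)$.

For $H\subseteq\mathcal J$ with $1\le|H|\le m$, let
$$\tau_H=\sup\big\{t:\mathbb E[\min\{t,P_H\}]\le x\,\theta_i^{|H|-m}\big\},\qquad V_i=\sum_H\min\{\tau_H,P_H\}.$$
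The variable $V_i$ does not depend on $T$. By monotone convergence and $n\theta_i\le1$,
$$\mathbb E[V_i]\le\frac x{\theta_i^m}\big((1+\theta_i)^n-1\big)\le\frac{2nx}{\theta_i^{m-1}}=\frac{B_i}{6\ell^2}.$$

Consider a time of type (II$_i$). Apply Lemma 4 to the available jobs to obtain $R$, and let $H=R\cap\mathcal J_i(T)$. This set is non-empty because $R$ meets $K_i$. All its jobs are running. By Lemma 2(ii), $\theta_i^{m-|H|}\,\mathbb E[\min\{T,P_H\}]\le x$, so $T\le\tau_H$.

The jobs of such a set $H$ can all be running for at most $\min\{T,P_H\}\le\min\{\tau_H,P_H\}$ time in $[T,2T)$. Consequently, the terms of $V_i$ with $H\subseteq\mathcal J_i(T)$ sum to at least $T/\ell$. This event is independent of $\mathcal E_i(\mathcal J\setminus\mathcal J_i(T),T)$. The probability of Case (II$_i$) is thus at most $\Phi_i\Pr[V_i\ge T/\ell]$. All these cases together contribute at most
$$\sum_{i<\ell}\Phi_i\sum_TT\Pr[\ell V_i\ge T]\le\sum_{i<\ell}2\ell\,\Phi_i\,\mathbb E[V_i]\le B_1/3 .$$

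Now (6) gives $\mathbb E[C_j]\le(4+24\ell^2+\tfrac23)B_1\le29\ell^2B_1$. $\square$

We next show that the exponent $c$ is best possible. The instance presents $\ell$ possible races in succession. The policy must take part in each of them, and so it risks losing one machine each time.

**Theorem 9.** *Let $n\ge32m\ell^2$ and $D\ge1$. No randomized online policy on $\ell$ machines has a guarantee less than*
$$\frac{\Psi}{1024\,\ell^3(64m\ell^2)^{m-1}} .$$
*This holds even if only one job has positive weight and all other jobs have ordinary precedence constraints.*

*Proof.* Put $\nu=\lfloor n/(4\ell)\rfloor$, $a=\nu/(4m)$ and $\kappa=a/(2\ell)$. Then $\kappa\ge1$. For $i=1,\dots,\ell$, let
$$f_i=\min\{1,\kappa/D\}^{(1-1/m)^{\ell-i}},\qquad q_i=\frac{f_i}{\min\{\kappa,D\}} .$$
We have $1/D\le q_i\le1$ and $\kappa q_i\ge f_i$. Since $f_{i+1}^{m-1}=f_i^m$,
$$(q_i/q_1)^{m-1}=f_1\cdots f_{i-1}. \tag{7}$$
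We show that no policy has guarantee
$$\rho=\frac\nu{128\,\ell^2q_1^{m-1}}=\frac\nu{128\,\ell^2}\min\{\kappa,D\}^{m-1}\max\{1,D/\kappa\}^c .$$
The theorem then follows from $\nu\ge n/(8\ell)$ and $n/(64m\ell^2)\le\kappa\le n$.

*The instances.* There are $\ell$ stages of jobs of weight 0. Stage $i$ consists of

- $\nu$ *risky* jobs, each of length $M$ with probability $q_i$ and length 0 otherwise;
- $\nu$ *safe* jobs of length $s_i$;
- one *gate* of length $g_i=\nu s_i/(4\ell)$.

All jobs of stage $i+1$ wait for the gate of stage $i$. Choose $s_1,s_2,\ldots>0$ successively so that $g_1+\dots+g_{i-1}\le q_i^{m-1}s_i$. Then choose
$$M>\frac{4\rho\,(g_1+\dots+g_\ell)}{f_1\cdots f_\ell}.$$
There is also a *target* job of length 0 and weight 1. This gives $\ell(2\nu+1)+1\le n$ jobs. The variance bound holds because $q_i\ge1/D$.

The instances differ only in the waiting condition of the target. In instance $I$, the target waits for the last gate, so $\mathrm{OPT}(I)\le g_1+\dots+g_\ell$. In instance $I_{i,R}$, its waiting condition is a set $R$ of $m-1$ risky jobs and one safe job of stage $i$. Running the first $i-1$ gates and then racing $R$ shows that $\mathrm{OPT}(I_{i,R})\le2q_i^{m-1}s_i$.

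Suppose that a policy has guarantee $\rho$, and consider its run on $I$. Let $t_i$ be the time at which stage $i$ is revealed. Call $[t_i,t_i+g_i)$ the $i$-th *window*. The gate of stage $i$ cannot complete before this window ends.

*The policy must start many risky jobs.* Let $\eta_i$ be the probability that fewer than $a$ risky jobs of stage $i$ are started in the $i$-th window. At most $\ell g_i/s_i=\nu/4$ safe jobs of stage $i$ complete in this window. So in this event, a uniformly random $R$ avoids all jobs completed in the window with probability at least $1-\frac14-\frac{(m-1)a}\nu\ge\frac12$.

For such an $R$, the runs on $I$ and $I_{i,R}$ agree until the window ends, and the target completes no earlier than time $g_i$. Averaging the guarantee over $R$ gives $\eta_ig_i/2\le2\rho\,q_i^{m-1}s_i$. With (7), we obtain
$$\eta_i\le\frac{f_1\cdots f_{i-1}}{8\ell}. \tag{8}$$

*The policy may lose all its machines.* Call a risky job *long* if its length is $M$. Let $F_i$ be the event that, for every $h\le i$, a long job of stage $h$ is started in the $h$-th window. Let $\pi_i=\Pr[F_i]$, with $\pi_0=1$.

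Count the risky jobs of stage $i$ started in the $i$-th window, in starting order with a fixed tie-breaking rule, up to and including the first long one. Let $Z_i$ be this count. The event that $F_{i-1}$ holds and a given job is counted is independent of that job's length. Therefore
$$\pi_i=q_i\,\mathbb E\big[Z_i\mathbf 1[F_{i-1}]\big]\ge aq_i(\pi_{i-1}-\pi_i-\eta_i).$$
Since $aq_i\ge2\ell f_i$ and $f_i\le1$, this yields
$$\pi_i\ge\frac{aq_i}{1+aq_i}(\pi_{i-1}-\eta_i)\ge\Big(1-\frac1{2\ell}\Big)f_i\,(\pi_{i-1}-\eta_i)$$
whenever $\pi_{i-1}\ge\eta_i$.

We claim that $\pi_i\ge(1-\frac1{2\ell})^{2i}f_1\cdots f_i$. If this holds for $i-1$, then $\pi_{i-1}\ge\frac14f_1\cdots f_{i-1}$. So (8) gives $\eta_i\le\pi_{i-1}/(2\ell)$, and the claim follows for $i$. In particular, $\pi_\ell\ge\frac14f_1\cdots f_\ell$.

On $F_\ell$, the policy starts $\ell$ jobs of length $M$ before the target is revealed. It then has no machine for the target before time $M$. Its value on $I$ is thus at least $\pi_\ell M>\rho\,\mathrm{OPT}(I)$, a contradiction. $\square$

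**Corollary 10.** *Let $m\ge2$ be fixed and $n\ge32m\ell^2$. The best guarantee on $\ell$ machines lies between $\Omega(\ell^{-2m-1}\Psi)$ and $O(\ell^{2m+2}\Psi)$. In particular, it is $\Theta(\Psi)$ for $\ell=m$. For $D\ge n$, it is polynomial in $n$ if and only if*
$$\ell\ge\log_{m/(m-1)}\log_nD-O(1).$$

*Proof.* The lower bound is Theorem 9. For the upper bound, use Theorem 8 if $D\ge3\ell^2n$, and Theorem 5 otherwise. For $D\ge n$, both bounds are within a factor $n^{O(1)}$ of $D^c$. Finally, $D^c=n^{O(1)}$ if and only if $c\log_nD=O(1)$. $\square$

### 2.1 Scheduling jobs with equal weights

In this section, $\ell=m$ and all weights are 1. Fix an offline policy $\Pi$. Let $C_j^\Pi$ be its completion times, $x_j=\mathbb E[C_j^\Pi]$, and $Z=\sum_jx_j$. As in [11], we use the following bound.

**Lemma 11** (Möhring, Schulz, and Uetz [12]). *Let jobs $1,\dots,s$ have no precedence constraints, be indexed by non-decreasing mean, and satisfy $\mathrm{Var}[P_k]\le\Delta\,\mathbb E[P_k]^2$. Every non-preemptive policy on $m$ machines has expected total completion time at least*
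$$\frac1m\sum_{i=1}^s\sum_{k=1}^i\mathbb E[P_k]-\frac{(m-1)(\Delta-1)}{2m}\sum_{k=1}^s\mathbb E[P_k].$$

For any subset of our jobs, this expression is a lower bound on $Z$. Indeed, $\Pi$ induces a randomized policy for the subset by simulating the other jobs.

**Theorem 12.** *For equal weights, sufficiently large $n$ and $D\le n^{1/(m+1)}$, the policy 1-SEPT has guarantee $O(\sqrt{nD^{m-1}})$. Every randomized online policy has guarantee $\Omega(\sqrt{nD^{m-1}})$.*

*Proof.* Put $y=\sqrt{n/D^{m-1}}$. The assumption on $D$ says that $y\ge D$.

For the upper bound, we combine (3) with the case distinction of [2, 11]. Let $p=\sum_{k\in S_j}\mathbb E[P_k]$, so that $\mathbb E[C_j]\le p$. Suppose that $p>2my\,\xi_j$. All means in $S_j$ are at most $\xi_j$, so the double sum in Lemma 11 is at least $p^2/(2\xi_j)$. Hence
$$Z\ge\frac{p^2}{2m\xi_j}-\frac{Dp}2\ge\frac{yp}2 .$$
In either case, $\mathbb E[C_j]\le2my\,\xi_j+2Z/y$. Summing over $j$ gives the guarantee $4my(4D)^{m-1}+2n/y=O(\sqrt{nD^{m-1}})$.

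For the lower bound, let $q=1/D$ and $\nu=8m^2\lceil y\rceil$. For large $n$, we have $\nu\le n/2$. Take $\nu$ risky jobs, each of length 1 with probability $q$ and length 0 otherwise. The other $n-\nu$ jobs have length 0 and share one waiting condition $R$, a uniformly random set of $m$ risky jobs. An offline policy can race $R$, then run the jobs waiting for $R$, and then run the rest. This shows $\mathrm{OPT}\le nq^m+\nu^2q=O(nq^m)$.

Until a job of $R$ completes, an online policy behaves as in the run in which no further job ever appears. List the risky jobs in the order in which that run starts them, with unstarted jobs last. In this order, their lengths are independent and identically distributed.

Put $a=\nu/(2m)$, so that $aq\ge4m$. With probability at least $1/2$, at least $aq/2$ of the first $a$ jobs have length 1. Then job number $a+1$ starts no earlier than $(aq/2-m)/m\ge aq/(4m)$. Given the run, $R$ avoids the first $a$ jobs with probability at least $1/2$. The online value, averaged over $R$, is therefore $\Omega(n\nu q)$. The ratio is $\Omega(\nu D^{m-1})=\Omega(\sqrt{nD^{m-1}})$. $\square$

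Taking $D=n^{1/(m+1)}$ gives the lower bound $\Omega(n^{1-1/(m+1)})$ for unrestricted distributions. So already on two machines, the guarantee $O(\sqrt n)$ of the single-machine case is out of reach. A sublinear guarantee remains possible.

**Theorem 13.** *For equal weights and arbitrary independent processing times with finite means, there is a deterministic online policy with guarantee $O(n^{1-1/(2m+1)}\log n)$.*

*Proof.* Let $n\ge2$, $b=\lceil n^{1/(2m+1)}\rceil$ and $\theta=b^{-2}$. The policy gives job $k$ the release date $\mu_k(\theta)/\theta$. Whenever a machine is idle, it starts a waiting job that is available and released, if there is one.

Run this policy and $\Pi$ on the same realization. Write $C_j=I_j+F_j$, where $I_j$ is the time before $C_j$ during which some machine is idle, and $F_j$ is the time during which all machines are busy.

*Time with an idle machine.* For $t>0$, let $\mathcal J(t)=\{k:\mu_k(\theta)\le\theta t\}$. Consider the ideal schedule that has unlimited machines, runs only the jobs of $\mathcal J(t)$, and starts each as soon as it is available. Let $L_k(t)\in[0,\infty]$ be its completion times.

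After time $t$, every available job of $\mathcal J(t)$ is running in our schedule whenever a machine is idle. Following Graham [5], we use induction along the completion order of the ideal schedule. It shows that the time with an idle machine between $t$ and $C_k$ is at most $L_k(t)$. Thus $I_j\le t+L_j(t)$.

Condition on processing times in $\mathcal J(t)$ for which $L_j(t)>t$. Then $\Pi$ cannot complete $j$ by time $t$ without completing a job outside $\mathcal J(t)$. Apply Lemma 3 to $\mathcal J\setminus\mathcal J(t)$, and Lemma 2(ii) with $H=\emptyset$. They show that the conditional expectation of $\min\{t,C_j^\Pi\}$ is at least $\theta^mt$. Hence
$$\Pr[I_j>2t]\le\Pr[L_j(t)>t]\le\frac{x_j}{\theta^mt}.$$
All jobs are released by time $Z/\theta$, so also $I_j\le Z/\theta+C_j^\Pi$. Integration gives $\mathbb E[I_j]\le2\theta^{-m}x_j\,(2+\ln(Z/x_j))$, which is read as 0 if $x_j=0$. Since $\sum_jx_j\ln(Z/x_j)\le Z\ln n$,
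$$\sum_j\mathbb E[I_j]\le2b^{2m}(2+\ln n)Z. \tag{9}$$

*Time with all machines busy.* Let $\Lambda$ be the set of the last $b$ jobs that $\Pi$ starts, and let $\sigma$ be the time at which it starts the first of them. If there are fewer than $b$ jobs, let $\Lambda=\mathcal J$ and $\sigma=0$. In both cases, $\mathbb E[\sigma]\le Z/b$.

All but at most $m-1$ of the jobs outside $\Lambda$ are completed by $\Pi$ by time $\sigma$. These completed jobs have total length at most $m\sigma$. So, apart from a total time of $m\sigma$, whenever all our machines are busy, some job $k\in\Lambda$ is running together with another job. We charge that time to $k$ and use the variables $U_k$ from (2).

If $U_k<\theta$, the charge to $k$ is at most $\sum_{i\ne k}P_i$. This sum and the event $k\in\Lambda$ are jointly independent of $U_k$. The expected total of these charges is therefore at most $\theta b\sum_i\mathbb E[P_i]\le Z/b$.

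If $U_k\ge\theta$, the charge is at most $P_k$. It arises only if $k\in\Lambda$ and our policy starts $k$ while $j$ is unfinished. This event is independent of $U_k$, and it implies $\mu_k(\theta)\le\theta C_j$. By (2), the expected total of these charges is at most $\theta b\,\mathbb E[C_j]\le\mathbb E[C_j]/2$.

Since $C_j\le Z/\theta+\sum_kP_k$, its expectation is finite. We may therefore rearrange to get
$$\mathbb E[C_j]\le2\,\mathbb E[I_j]+2(m+1)Z/b.$$
With (9), the guarantee is at most $4b^{2m}(2+\ln n)+2(m+1)n/b$. $\square$

## 3 Conclusion

For arbitrary weights and a fixed number of machines, we have determined the best non-preemptive online guarantee under AND/OR constraints up to a constant factor, as a function of both $n$ and the variance bound. The dependence on the variance comes from the fact that the losers of a race cannot be stopped. With preemption, sharing one machine equally among the available jobs slows each of them by a factor of at most $n$ in every realization; compare [10].

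Three questions remain open. For equal weights and unrestricted variances, we only know that the optimal exponent of $n$ lies between $1-\frac1{m+1}$ and $1-\frac1{2m+1}$. The policy TRIM uses $n$ and $D$ to set its trimming levels, and we have not determined what is possible without this knowledge. Finally, the constants in our upper and lower bounds grow apart with $m$, so the correct order of the guarantee is open when $m$ grows with $n$.
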